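\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Signed Signal Recovery in Nonlinear Spiked Random Matrix Models with Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an even function is applied element-wise to a rank-one signal plus independent symmetric noise, the signs of the signal are lost at every signal strength. We show that correlations of order $n^{-1/2}$ between the noise entries make the signs recoverable, and we find the sharp threshold. The noise is that of a random neural network layer with width-to-input ratio $\psi$. For $\psi<1/2$ and every non-constant even function, the problem has the same limiting mutual information and minimum mean square error as a linear spiked Wigner model with an explicit signal-to-noise ratio. A spectral method attains the resulting threshold. For the absolute value, the critical signal strength is $((1-2\psi)n/(4\psi))^{1/4}$. The constant vanishes at $\psi=1/2$, the weak recovery threshold of phase retrieval. Beyond this point, a signal strength of constant order suffices.
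\end{abstract}

\section{Introduction}

In a nonlinear spiked random matrix model, a function $f$ is applied element-wise to the sum of a rank-one signal and a noise matrix. Moniri and Hassani \cite{MH} proved a signal-plus-noise decomposition for such models and used it to study \emph{signed signal recovery}. With Wigner noise and a Rademacher signal, they showed that the leading eigenvectors reveal the signs at signal strength $n^{(I_o-1)/(2I_o)}$, where $I_o$ is the order of the first odd derivative of $f$ with nonzero mean. If $f$ is even and the noise entries are independent and symmetric, no method works, because the law of the data does not depend on the signs.

This paper asks what happens to that obstruction when the noise is correlated. We consider the rectangular model
\begin{align}\label{eq:model}
Y=\frac1{\sqrt n}\,f\Big(W+\frac{\lambda}{\sqrt n}\,u\zeta^\top\Big)\in\R^{n\times d},\qquad u\in\{\pm1\}^n,\quad\zeta\in\{\pm1\}^d,
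\end{align}
where $f$ is even and $n\asymp d$. The rows of $W$ are independent $N(0,\Sigma)$ vectors, for a known correlation matrix $\Sigma$. The signal strength is $\lambda=c_\lambda n^\alpha$ with $c_\lambda>0$ and $\alpha\in[0,1/2)$. The goal is to estimate $\zeta$ up to a global sign.

All entries of $Y$ have the same law whatever $\zeta$ is. For smooth $f$, the matrix $Y$ is even within $o(1)$ in operator norm of a matrix that does not involve $\zeta$. Nevertheless, $\zeta$ can be recovered efficiently.

\subsection{Motivating Examples}

\paragraph{Unsigned Matrices.} The choice $f(x)=|x|$ describes an array of sensors that record only magnitudes. Noise sources shared by the sensors make the entries of a row correlated.

\paragraph{Random Layers.} The pre-activations of a neural network layer at initialization are $W=ZA^\top$, where the inputs $Z$ are Gaussian and the weights $A$ have random unit rows. This is the noise matrix in the feature learning model of \cite{MLHD}. With $u=\one$, our problem is to read the signs of a small bias vector from the activations, knowing the weights but not the inputs.

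\subsection{Contributions}
\begin{itemize}
\item In Section~\ref{sec:limits}, we compute the limiting mutual information and minimum mean square error for the random layer noise with $\psi<1/2$. The function $f$ only needs to be measurable, even and non-constant. The critical exponent is $\alpha_*=\frac12-\frac1{4(k-1)}$, where $k$ is the Fisher index of $f$.
\item In Section~\ref{sec:spectral}, we give a polynomial-time spectral method that attains the threshold with its exact constant. Its analysis holds for a deterministic class of correlation matrices.
\item In Section~\ref{sec:strong}, we show that for $k=2$ the exponent drops to $0$ once the correlation passes an explicit level.
\item In Section~\ref{sec:apps}, we combine these results into a phase diagram for unsigned matrices, and compare it with the signal-plus-noise decomposition.
\end{itemize}

\subsection{Prior Works on Nonlinear Models and Correlated Noise}

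For independent noise, the spectrum of nonlinear spiked models is studied in \cite{GKKMZ,Fel,MH}. The closest information-theoretic result is due to Mergny, Ko, Krzakala and Zdeborov\'a \cite{MKKZ}. They show that at signal strength $n^{(k-1)/(2k)}$ the model is equivalent to a Gaussian model for the $k$-th element-wise power of the signal. For even $f$, this power carries no signs. The index $k$ is also the generative exponent of \cite{DPLB}.

For dependent noise, spectra of element-wise transformed matrices are studied in \cite{SW,BDM}, and inference with additive rotationally invariant noise in \cite{BCMS,CSB}. To our knowledge, signed recovery through an even function under correlated noise has not been studied. A single row of \eqref{eq:model} is a phase retrieval problem, whose weak recovery threshold was found by Mondelli and Montanari \cite{MM}, building on Lu and Li \cite{LL}. Our sharp formula concerns the regime below that threshold, where no individual row can be decoded.

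The proofs use several known ideas. The second moment calculation follows the pattern of \cite{MM}. Identifying a likelihood ratio by matching its second moment with subgraph counts goes back to \cite{Jan}; see \cite{BM} for spiked matrices. Self-avoiding paths are used for estimation in \cite{HS}, and Lindeberg replacement for mutual information in \cite{KM,DAM}. We also use the counting argument for quasi-random graphs \cite{CGW} and the matrix concentration theory of \cite{BBvH,BvH}.

\subsection{Notations}
We write $\eps=\lambda/\sqrt n$, and $y_1,\dots,y_n$ for the rows of $\sqrt n\,Y$. The variable $g$ is standard Gaussian with density $\varphi$, and $\He_m$ is the $m$-th monic Hermite polynomial. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Hadamard products and powers are denoted by $\circ$. Positive constants $c,C$ may change from line to line. ``With high probability'' means with probability tending to one.

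\section{Review of Spiked Wigner Models and Phase Retrieval}

Let $\zeta$ be uniform on $\{\pm1\}^d$. For an observation $\mathcal O$, put
\[
\mmse(\mathcal O)=d^{-2}\,\E\big\|\zeta\zeta^\top-\E[\zeta\zeta^\top\mid\mathcal O]\big\|_F^2 .
\]
\emph{Weak recovery} is possible if some unit vector $\hat x(\mathcal O)$ has $\liminf\E\langle\hat x,\zeta\rangle^2/d>0$. By the Cauchy--Schwarz inequality, it is impossible when $\mmse(\mathcal O)\to1$.

The spiked Wigner model with signal-to-noise ratio $s$ consists of the observations $\sqrt{s/d}\,\zeta_j\zeta_l+g_{jl}$ for $j<l$, with independent standard Gaussian $g_{jl}$. Let $q(s)$ be the largest solution of $q=\E\tanh(sq+\sqrt{sq}\,g)$. It is zero exactly when $s\le1$.

\begin{theorem}[\cite{DAM}]\label{thm:DAM}
In this model, the mutual information divided by $d$ converges to
\[
\Psi(s)=\tfrac s4(1-q)^2+sq-\E\log\cosh(sq+\sqrt{sq}\,g),\qquad q=q(s),
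\]
and $\mmse\to1-q(s)^2$. Moreover, $\Psi'(s)=(1-q(s)^2)/4$.
\end{theorem}

The next statement is a special case of the spectral phase transition of \cite{LL}, in the form of \cite{MM} that allows weights of both signs.

\begin{theorem}[\cite{LL,MM}]\label{thm:PR}
Let $d/p\to\psi$. Let $\theta:\R\to(-1,\infty)$ take finitely many values, with
\[
\E\theta(g)=0,\qquad\psi\,\E\theta(g)^2<1<\psi\,\E[\theta(g)g^2].
\]
Let $b_1,\dots,b_d\sim N(0,I_p)$ be independent, let $z$ be a unit vector, and put $\theta_j=\theta(\langle b_j,z\rangle)$. Then the two largest eigenvalues of $\frac1p\sum_j\frac{\theta_j}{1+\theta_j}b_jb_j^\top$ converge in probability to distinct limits, and the squared overlap of its top eigenvector with $z$ converges to a positive limit.
\end{theorem}

\section{Signed Signal Recovery under Correlated Noise}

\subsection{Fundamental Limits}\label{sec:limits}

\begin{condition}[Random Layer Noise]\label{cond:noise}
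The noise is $W=ZA^\top$, where $Z\in\R^{n\times p}$ has independent standard Gaussian entries. The rows $a_1,\dots,a_d$ of $A$ are independent and uniform on the unit sphere of $\R^p$. The vector $\zeta$ is uniform, $u$ is deterministic, and $Z,A,\zeta$ are independent. We observe $(Y,A)$, and $d/p\to\psi\in(0,\infty)$, $n/d\to\phi\in(0,\infty)$.
\end{condition}

Here $\Sigma=AA^\top$ and $\sum_{l\ne j}\Sigma_{jl}^2\to\psi$, so $\psi$ measures the total correlation. Some knowledge of $A$ is necessary, since flipping both $a_j$ and $\zeta_j$ leaves $Y$ unchanged.

\begin{condition}\label{cond:f}
The function $f$ is measurable, even, and not almost everywhere constant.
\end{condition}

\begin{definition}
Let $T_m=\E[\He_m(g)\mid f(g)]$ and $\gamma_m=\E T_m^2$. The Fisher index of $f$ is $k=\min\{m\ge1:\gamma_m>0\}$. We set
\[
\alpha_*=\frac12-\frac1{4(k-1)},\qquad\nu=\frac{\gamma_k\,c_\lambda^{2k-2}}{((k-1)!)^2}.
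\]
\end{definition}

The index $k$ is finite because the Hermite polynomials are complete, and it is even because $f$ is. Also $\gamma_2\le2$. We can now state the main result.

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{cond:noise} and \ref{cond:f} with $\psi<1/2$.
\begin{enumerate}
\item[(a)] If $\alpha<\alpha_*$, then $I(\zeta;Y\mid A)=o(d)$ and $\mmse(Y,A)\to1$.
\item[(b)] If $\alpha=\alpha_*$, then
\[
\frac1dI(\zeta;Y\mid A)\to\Psi(s)\quad\text{and}\quad\mmse(Y,A)\to1-q(s)^2,\qquad\text{where}\quad s=\frac{\psi\,\nu^2}{1-\psi\gamma_2}.
\]
In particular, weak recovery is impossible when $s\le1$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof-main}. For $k=2$ we have $\alpha_*=1/4$. This is the exponent at which the \emph{magnitudes} of a general signal become estimable under independent noise \cite{MKKZ}. For $k>2$, the exponent $\alpha_*$ lies strictly between $(k-1)/(2k)$ and $1/2$. For example, $f(x)=x^2e^{-x^2}$ has $k=4$ \cite{DPLB}, so $\alpha_*=5/12$.

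\subsection{A Spectral Method Attaining the Threshold}\label{sec:spectral}

Put $K=\Sigma-I$, and define
\[
h_m(y)=\E[\He_m(g)\mid f(g+\eps)=y],\qquad J=\E\,h_1(f(g+\eps))^2 .
\]
Thus $J$ is the Fisher information of one entry at offset $\eps$. For one row $y=(y(1),\dots,y(d))$ and $m\ge1$, let $S^{(m)}(y)$ be the symmetric matrix with zero diagonal and entries
\begin{align}\label{eq:paths}
S^{(m)}_{jl}(y)=h_1(y(j))\,h_1(y(l))\sum_{\substack{j=j_0,j_1,\dots,j_m=l\\ \text{distinct}}}\ \prod_{r=1}^{m}K_{j_{r-1}j_r}\prod_{r=1}^{m-1}h_2(y(j_r)).
\end{align}
Our estimator $\hat x_M$ is the top unit eigenvector of $\sum_{i\le n}\sum_{m\le M}S^{(m)}(y_i)$. For fixed $M$, it is computable in polynomial time from the values of $h_1$ and $h_2$. For $M=1$, the matrix is the Hadamard product of $K$ with the Gram matrix of the scores $h_1$.

\begin{condition}[Quasi-Random Correlation]\label{cond:quasi}
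There are numbers $p$ with $d/p\to\psi\in(0,\infty)$ such that $\kappa=\sqrt p\,K$ satisfies
\begin{gather*}
\|\Sigma\|\le C,\qquad\max_{j,l}|\kappa_{jl}|\le\log d,\qquad\max_j\Big|\frac1d\sum_l\kappa_{jl}^2-1\Big|\to0,\\
\|\kappa^{\circ2}-\one\one^\top\|+\|\kappa^{\circ3}\|\le d^{1-c}.
\end{gather*}
\end{condition}

The random layer satisfies this with high probability (Lemma~\ref{lem:quasi}).

\begin{theorem}\label{thm:spectral}
Consider \eqref{eq:model} with $n\asymp d$, arbitrary $u,\zeta$, and Conditions~\ref{cond:f} and \ref{cond:quasi}. Let $s_M=\psi\nu^2\sum_{m=0}^{M-1}(\psi\gamma_2)^m$.
\begin{enumerate}
\item[(a)] If $\alpha=\alpha_*$ and $s_M>1$, then $\langle\hat x_M,\zeta\rangle^2/d\to1-1/s_M$ in probability.
\item[(b)] If $\alpha_*<\alpha<1/2$, then $\langle\hat x_1,\zeta\rangle^2/d\to1$ in probability.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof-spectral}. In the setting of Theorem~\ref{thm:main}, $s_M$ increases to $s$. Hence weak recovery is possible if and only if $s>1$, and it is then possible in polynomial time.

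\subsection{Strong Correlation}\label{sec:strong}

The series defining $s_M$ diverges when $\psi\gamma_2\ge1$. Past this point the exponent itself changes.

\begin{theorem}\label{thm:strong}
Assume Conditions~\ref{cond:noise} and \ref{cond:f} with $\psi\gamma_2>1$. There are a polynomial-time unit vector estimator $\hat x$ and a constant $C=C(f,\psi,\phi)$ such that, for every fixed $\lambda>0$, with high probability,
\[
\langle\hat x,\zeta\rangle^2/d\ge1-C/\lambda^2 .
\]
\end{theorem}

The proof is in Section~\ref{sec:proof-strong}. The estimator first runs phase retrieval on each row to estimate the noise, and then uses that estimate as a reference for the signs.

\section{Applications}\label{sec:apps}

\subsection{Unsigned Matrices}

For $f(x)=|x|$ we have $k=2$, $\gamma_2=2$ and $\nu=2c_\lambda^2$. The ranges of Theorems~\ref{thm:main} and \ref{thm:strong} then meet, and the three theorems give the following.

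\begin{corollary}\label{cor:abs}
Let $f(x)=|x|$ and assume Condition~\ref{cond:noise}.
\begin{enumerate}
\item[(a)] If $\psi<1/2$ and $\lambda=c_\lambda n^{1/4}$, weak recovery is possible if and only if $c_\lambda^4>(1-2\psi)/(4\psi)$.
\item[(b)] If $\psi=1/2$ and $\lambda=c_\lambda n^{1/4}$, it is possible for every $c_\lambda>0$.
\item[(c)] If $\psi>1/2$, it is possible for every sufficiently large constant $\lambda$.
\end{enumerate}
All the positive statements are achieved in polynomial time.
\end{corollary}

\subsection{Comparison with the Signal-Plus-Noise Decomposition}

\begin{proposition}\label{prop:decomp}
Assume Condition~\ref{cond:noise}, and let $f$ be even with a Lipschitz derivative. Put $f_\pm(x)=\frac12(f(x+\eps)\pm f(x-\eps))$. Then $\|Y-f_+(W)/\sqrt n\|=O_{\mathbb P}(\eps)$.
\end{proposition}

The proof is in Section~\ref{sec:proof-decomp}. A decomposition of the kind found in \cite{MH} therefore still holds, and its main term does not involve $\zeta$. All the information used above lies in the remainder, whose operator norm vanishes.

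\section{Conclusion}

The impossibility of signed recovery through an even function depends on the sign symmetry of the noise, and known correlations of size $n^{-1/2}$ remove it. We found the sharp threshold and the optimal error for $\psi<1/2$, and a change of exponent at the phase retrieval threshold. Our lower bound is proved only for the random layer noise with $\psi<1/2$. We have not determined the exponent at $\psi\gamma_2=1$, or the statistical threshold for $1/2\le\psi<1/\gamma_2$, a range that is empty for the absolute value. We also do not show that the optimal error, as opposed to the threshold, is reached in polynomial time.

\appendix
\section{Proofs}

\subsection{Preliminaries}

Flipping $u_i$ together with the $i$-th row of $W$ does not change $Y$, so we take $u=\one$. Given $\zeta$ and $\Sigma$, the rows $y_i$ are then independent with a common law $P_\zeta$. Let $Q$ be the law of $d$ independent copies of $f(g+\eps)$. Moments of $h_m$ always refer to $h_m(f(g+\eps))$. For $m\ge1$ we have $\E h_m=0$ and $\E h_m^2\le m!$. Standard concentration and perturbation bounds can be found in \cite{Ver}.

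\begin{lemma}\label{lem:scores}
As $\eps\to0$, we have $\E h_m^2\to\gamma_m$ and $J\sim\gamma_k\eps^{2k-2}/((k-1)!)^2$. All moments of $h_1/\sqrt J$ and $h_2$ stay bounded. In particular, $\sqrt nJ\to\nu$ when $\alpha=\alpha_*$.
\end{lemma}

\begin{proof}
The law of $f(g+\eps)$ has density $\ell_\eps=\E[e^{\eps g-\eps^2/2}\mid f(g)]$ with respect to the law of $f(g)$, and $h_m=\partial_\eps^m\ell_\eps/\ell_\eps$. For every $r<\infty$, the map $\eps\mapsto\ell_\eps$ is smooth into $L^r$, with $m$-th derivative $T_m$ at zero. By Jensen's inequality, $1/\ell_\eps$ is bounded in every $L^r$. Hence $h_m\to T_m$ and $\eps^{1-k}h_1\to T_k/(k-1)!$ in every $L^r$.
\end{proof}

Let $(\mu_1,\mu_2,\mu_3,\mu_4)=(0,1,0,3)$ be the first Gaussian moments.

\begin{lemma}\label{lem:quasi}
Under Condition~\ref{cond:noise}, with high probability, Condition~\ref{cond:quasi} holds and $\|\kappa^{\circ r}-\mu_r\one\one^\top\|\le d^{0.9}$ for $r\le4$.
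\end{lemma}

\begin{proof}
The first three requirements follow from sub-Gaussian concentration on the sphere. Let $B$ have zero diagonal and entries $\kappa_{jl}^r-\E\kappa_{jl}^r$. The corresponding integral operator $\mathcal B$ on the sphere is rotation invariant, annihilates constants, and has bounded Hilbert--Schmidt norm. Its nonzero eigenvalues therefore have multiplicity at least $p$, which gives $\operatorname{Tr}\mathcal B^4\le C/p$. Thus $\E\operatorname{Tr}B^4\le Cd^3+d^4\operatorname{Tr}\mathcal B^4\le Cd^3$. Apply Markov's inequality and $\E\kappa_{jl}^r=\mu_r+O(1/p)$.
\end{proof}

Let $z,z'\in\R^p$ have invertible Gram matrix $pG$, and let $a$ be uniform on the sphere. Then $(\langle a,z\rangle,\langle a,z'\rangle)$ has density
\begin{align}\label{eq:sphere}
\varrho_G(x)=\varphi_G(x)\,R_p(x^\top G^{-1}x),\qquad R_p(t)=\Big(1-\frac2p\Big)\Big(1-\frac tp\Big)_+^{(p-4)/2}e^{t/2},
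\end{align}
where $\varphi_G$ is the $N(0,G)$ density. For all $t\ge0$,
\begin{align}\label{eq:R}
R_p(t)\le1+\frac Cp,\qquad R_p(t)=1+\frac{-2+2t-t^2/4}{p}+O\Big(\frac{(1+t)^4}{p^2}\Big).
\end{align}
The first bound uses $\log(1-x)\le-x-x^2/2$. The second is Taylor's formula for $t\le\sqrt p$, and follows from the first for $t>\sqrt p$.

\subsection{Moments of Path and Cycle Statistics}\label{sec:diagrams}

Here $\Sigma$ is deterministic and satisfies Condition~\ref{cond:quasi}, and $J=O(d^{-1/2})$. All estimates are uniform over sign vectors.

Since $f$ is even, under $P_\zeta$ we have $y(j)=f(g_j+\eps)$, where the $g_j$ are standard Gaussian with correlations $\zeta_j\zeta_lK_{jl}$. Put $\hat F(m)=\E[F(f(g+\eps))\He_m(g)]=\E[Fh_m]$. For distinct labels $j_1,\dots,j_V$, the multivariate Mehler formula \cite{Sle} reads
\begin{align}\label{eq:mehler}
\E_{P_\zeta}\prod_{v=1}^VF_v(y(j_v))=\sum_H\ \prod_{v<v'}\frac{(\zeta_{j_v}\zeta_{j_{v'}}K_{j_vj_{v'}})^{H_{vv'}}}{H_{vv'}!}\ \prod_v\hat F_v(\deg_Hv).
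\end{align}
The sum is over loopless multigraphs $H$ on $\{1,\dots,V\}$. We have $|\hat F(m)|\le\sqrt{m!}\,\|F\|_2$. By the multinomial theorem, the terms with $e$ edges total at most $(V^3\max|K_{jl}|)^e\prod_v\|F_v\|_2$. We may therefore cut the series at a fixed number of edges, with an error below any prescribed power of $1/d$. Under $Q$, only the empty graph occurs.

A \emph{graph statistic} is built on a fixed connected graph with $N$ nodes, which we call slots. It has the form
\[
d^{-N/2}\sum_{j_1,\dots,j_N\text{ distinct}}(\text{deterministic weight})\prod_{\text{edges }vv'}\omega(\kappa_{j_vj_{v'}})\prod_{v}F_v(y(j_v)),
\]
where $\omega(x)$ is $x$ or $x^2-1$, and each $F_v$ is $h_1/\sqrt J$ or $h_2$. These functions have bounded moments and satisfy $\hat F_v(0)=0$ and $|\hat F_v(1)|\le\|F_v\|_2\sqrt J=O(d^{-1/4})$.

To compute the expectation of a product of graph statistics, merge slots with equal labels into one vertex and apply \eqref{eq:mehler}. The result is a finite sum of \emph{diagrams}, each given by a merging pattern and a multigraph $H$. The value of a diagram is a coefficient times an average over distinct labels of weights, signs and polynomials in $\kappa$.

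A vertex with $b$ slots and $H$-degree $e$ contributes $O(d^{1-b/2-e/4})$ to the coefficient. If $(b,e)=(1,0)$ the coefficient vanishes, and if $(b,e)=(1,1)$ there is an additional factor $O(d^{-1/4})$. So the contribution is $O(1)$ for
\[
(b,e)\in\{(2,0),(1,1),(1,2)\},
\]
and is $O(d^{-1/4})$ otherwise. Call a diagram \emph{tight} if all its vertices are of these three kinds, and call a vertex \emph{shared} if $b=2$. We use two rules.

\medskip
\noindent\textbf{Rule 1.} If the product of the deterministic weights has bounded average absolute value, then every diagram is $O(\log^Cd)$, and every non-tight diagram is $o(1)$. This follows from $|\kappa_{jl}|\le\log d$.

\medskip
\noindent\textbf{Rule 2.} Suppose that the weight is a product of vertex weights with bounded mean absolute value, and that the weights at $v$ and $v'$ have bounded mean square. Then the total factor $\kappa_{j_vj_{v'}}^r$ on this pair can be replaced by $\mu_r$ at a cost $o(1)$. This holds for $r\le3$, and also for $r=4$ on the event of Lemma~\ref{lem:quasi}.

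To see this, fix the other labels. The error is a bilinear form in $d^{-2}(\kappa^{\circ r}-\mu_r(\one\one^\top-I))$, which has norm $O(d^{-1-c})$. It is evaluated on two vectors of length $O(\sqrt d\log^Cd)$.

\medskip
We apply the rules to the following statistics of one row:
\begin{gather*}
X_1=\frac1{\sqrt{2p}}\sum_jh_2(y(j)),\qquad X_2=\frac1{4p}\sum_{j\ne l}(\kappa_{jl}^2-1)\,h_2(y(j))\,h_2(y(l)),\\
X_m=\frac1{2m}\sum_{j_1,\dots,j_m\text{ distinct}}K_{j_1j_2}\cdots K_{j_mj_1}\prod_{r=1}^mh_2(y(j_r))\quad(m\ge3),\\
U_m(\zeta)=\tfrac12\,\zeta^\top S^{(m)}(y)\,\zeta\quad(m\ge1).
\end{gather*}
Each is a bounded multiple of a graph statistic. Put
\[
\tau=\psi\gamma_2,\qquad v_m=\lim\tfrac12\,dJ^2\psi\,\tau^{m-1}.
\]

\begin{lemma}\label{lem:clt}
Suppose that the conclusion of Lemma~\ref{lem:quasi} holds.
\begin{enumerate}
\item[(a)] Under $Q$, every fixed joint moment of the variables $X_m$ and $U_m(\zeta)$, $\zeta\in\{\pm1\}^d$, is within $o(1)$ of that of a centered Gaussian family. The only nonzero covariances in this family are
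\[
\operatorname{Var}X_m=\frac{\tau^m}{2m},\qquad\operatorname{Cov}(U_m(\zeta),U_m(\zeta'))=v_m\frac{\langle\zeta,\zeta'\rangle^2}{d^2}.
\]
\item[(b)] Under $P_\zeta$, the variables $X_m$ and $U_m(\zeta)$ converge in moments to independent Gaussians:
\[
X_1\sim N\Big(0,\frac\tau2+\frac{\tau^2}4\Big),\qquad X_m\sim N\Big(\frac{\tau^m}{2m},\frac{\tau^m}{2m}\Big)\ (m\ge2),\qquad U_m(\zeta)\sim N(v_m,v_m).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Only tight diagrams matter. In these, a pair of vertices carries a polynomial in $\kappa$ of degree at most four. By Rule 2, we may average as though the $\kappa_{jl}$, $j<l$, were independent standard Gaussians. Both choices of $\omega$ have mean zero. So each edge of a statistic must coincide with an edge of another statistic or of $H$.

Suppose two statistics share a vertex. Since $H$ has no edge there, every edge of either statistic at that vertex belongs to both, and its other end is shared too. By connectedness, the two graphs coincide. The pair $U_1,X_2$ gives zero because $\E g(g^2-1)=0$, so the two statistics have the same type. Counting automorphisms, and using $\E h_1^2=J$ and $\E h_2^2\to\gamma_2$, gives the covariances in (a). For example, two paths give
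\[
\tfrac14\cdot2\cdot d^{m+1}p^{-m}J^2\gamma_2^{m-1}\langle\zeta,\zeta'\rangle^2/d^2+o(1),
\]
and two copies of $X_2$ give $(4p)^{-2}\cdot2\cdot d^2\cdot2\gamma_2^2\to\tau^2/4$. Under $Q$ every vertex is shared, so we obtain Wick's formula. This proves (a).

Under $P_\zeta$, consider a statistic that has edges and no shared vertex. All its edges lie in $H$, which has degrees at most two. A cycle of length at least three is then a component of $H$. The edge of $X_2$ must be a double edge of $H$, and so is also a component. For a path, a further $H$-edge at an endpoint would produce a factor $\mu_1$, or $\mu_3$ if it doubles the edge of $U_1$. So a path is a component of $H$ as well. Since $\hat h_1(1)=J$ and $\hat h_2(2)\to\gamma_2$, these components contribute $\tau^m/(2m)$ and $v_m$. For a path, the signs from \eqref{eq:mehler} cancel those in $U_m(\zeta)$.

The remaining vertices are unshared copies of $X_1$. They must be joined in pairs by double edges of $H$, and each pair contributes $\frac{d^2}{2p}\cdot\frac{\gamma_2^2}{2p}\to\tau^2/4$. Summing over all these choices gives the Gaussian moments in (b).
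\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

In case (a), put $s=0$. In both cases $\tau<1$ and $v:=\sum_mv_m=s/(2\phi)$. Since $d<p$, the matrix $\Sigma$ is almost surely invertible, and $L_\zeta=dP_\zeta/dQ$ exists. In Steps 1 and 2, expectations of likelihood ratios are over $A$ and an independent $y\sim Q$. By symmetry, they do not depend on $\zeta$.

\paragraph{Step 1. A second moment bound.}
Write the noise of one row as $w=Az$. Call $z$ good if $\big||z|^2/p-1\big|<p^{-0.4}$. Let $L'_\zeta$ be the part of $L_\zeta$ coming from the event that $z$ is good and $w$ lies in the box $\|w\|_\infty<\log d$. Let $L''_\zeta=L_\zeta-L'_\zeta\ge0$. Then $\E L''_\zeta$ is smaller than any power of $1/d$. We claim that
\begin{align}\label{eq:second}
\limsup\E(L'_\zeta)^2\le\mathcal V:=\Big(1-\frac{\tau^2}4\Big)^{-1/2}(1-\tau)^{-1/2}\,e^{-\tau/2+v}.
\end{align}

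Given $A$, let $\pi_A(w)$ be the density of $Az$ restricted to good $z$. It is continuous, because given $w$ we have $|z|^2=w^\top\Sigma^{-1}w+\chi^2_{p-d}$. Let $z,z'$ be independent standard Gaussian vectors with Gram matrix $pG$. Then
\[
\E_A[\pi_A(w)\pi_A(w')]\le\E_{z,z'}\Big[1_{z,z'\text{ good}}\prod_j\varrho_G(w_j,w'_j)\Big]\quad\text{for all }w,w'.
\]
Indeed, equality holds almost everywhere, the left side is lower semicontinuous by Fatou's lemma, and the right side is continuous by dominated convergence.

Now $L'_\zeta(y)$ is the conditional expectation of $1_{\rm box}(w)\pi_A(w)/\prod_j\varphi(w_j)$ given $f(w+\eps\zeta)=y$, for $w\sim N(0,I_d)$. Since $f$ and $\varrho_G$ are even,
\[
\E(L'_\zeta)^2\le\E\big[1_{z,z'\text{ good}}\,\Phi(G)^d\big],\qquad\Phi(G)=\E\Big[\frac{\varrho_G(g,g')}{\varphi(g)\varphi(g')}\,1_{|g|,|g'|<\log d}\Big].
\]
Here $g'$ is a conditionally independent copy of $g$ given $f(g+\eps)$. Thus $\E[\He_m(g)\He_{m'}(g')]=\E[h_mh_{m'}]$. Write
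\[
G=\begin{pmatrix}1+a&r\\r&1+b\end{pmatrix},\qquad\rho=\frac{r}{\sqrt{(1+a)(1+b)}}.
\]
The variables $a,b,\rho$ are independent, and $\rho$ has density at most $\sqrt p\,(1-\rho^2)^{(p-3)/2}$. Fix a small $\delta>0$ and consider three regions.

\emph{Region $|\rho|\ge1-\delta$.} Use \eqref{eq:R} and $x^\top G^{-1}x\ge|x|^2/\|G\|$. On the box, the integrand of $\Phi$ is at most
\[
\frac{1+o(1)}{\sqrt{1-\rho^2}}\exp\Big(\frac{|\rho|\,(g^2+g'^2)}{2(1+|\rho|)}\Big).
\]
The Cauchy--Schwarz inequality gives $\Phi\le2/(1-|\rho|)$. The region contributes at most $\sqrt p\,2^{d+p/2}\delta^{(p-3)/2-d}$. This tends to zero for small $\delta$, because $\psi<1/2$.

\emph{Region $\delta\le|\rho|\le1-\delta$.} On the box, setting $a=b=0$ at fixed $\rho$ changes $\varphi_G$ by a factor $1+o(1)$. Mehler's formula gives
\[
\Phi\le(1+o(1))\sum_{m\ge0}\frac{\E h_m^2}{m!}\rho^m\le\frac{1+o(1)}{1-\rho^2},
\]
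since $\E h_m^2\le m!$, and $\E h_m^2\to0$ for odd $m$. As $\psi<1/2$, the contribution is exponentially small.

\emph{Region $|\rho|\le\delta$.} Let $D=|a|+|b|+|r|$. We expand $\varphi_G(g,g')/(\varphi(g)\varphi(g'))$ to second order in $(a,b,r)$. By the heat equation, the Taylor polynomial is
\[
\sum_{i+j+l\le2}\frac{(a/2)^i(b/2)^jr^l}{i!\,j!\,l!}\,\He_{2i+l}(g)\,\He_{2j+l}(g').
\]
The remainder is at most $CD^3e^{(g^2+g'^2)/8}$, which is integrable. For $t=g^2+g'^2$ we have $\E[-2+2t-t^2/4]=-\E h_2^2/2$. Also $\E[h_1h_3]=O(\sqrt J)$. Together with \eqref{eq:R}, this gives
\[
\Phi\le1+Jr+\gamma_2\Big(\frac{ab}4+\frac{r^2}2-\frac1{2p}\Big)+(CD+o(1))\Big(D^2+\frac1p\Big).
\]
The vector $\xi=(\sqrt{p/2}\,a,\sqrt{p/2}\,b,\sqrt p\,\rho)$ has a density that converges to the standard Gaussian density. On the good event, this density is at most $Ce^{-(1-o(1))|\xi|^2/2}$. Moreover, $\Phi^d\le C\exp(C|\xi|+(\tau/2+C\delta)|\xi|^2)$. Since $\tau<1$, dominated convergence applies for small $\delta$. The limit superior is at most
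\[
\E\exp\Big(\sqrt{2v_1}\,\xi_3+\frac\tau2\big(\xi_1\xi_2+\xi_3^2-1\big)\Big)=\mathcal V,\qquad\xi\sim N(0,I_3),
\]
where we used $v=v_1/(1-\tau)$. This proves \eqref{eq:second}.

We also need that $L_\zeta\log(e+L_\zeta)$ is uniformly integrable. The logarithm of the density of $N(0,\Sigma)$ relative to $N(0,I)$ is at most $\frac12|w|^2-\frac12\log\det\Sigma$. By Gram--Schmidt, $\det\Sigma$ is a product of $\mathrm{Beta}(\frac{p-j}2,\frac j2)$ variables with $j<d$, so $\E\log^2\det\Sigma\le Cd^2$. Jensen's inequality for the convex function $x\log^2(e+x)$ now gives $\E L_\zeta\log^2(e+L_\zeta)\le Cd^2$. Finally,
\[
L_\zeta\log(e+L_\zeta)\le2L'_\zeta\log(e+2L'_\zeta)+2L''_\zeta\log(e+L_\zeta).
\]
The first term is uniformly integrable by \eqref{eq:second}. The second has mean at most $Cd\,(\E L''_\zeta)^{1/2}\to0$.

\paragraph{Step 2. The likelihood ratio of one row.}
Restrict the two limit laws of Lemma~\ref{lem:clt} to $m\le M$. Their likelihood ratio is
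\[
\Lambda_M(X,U)=\Lambda^0_M(X)\exp\sum_{m\le M}\Big(U_m-\frac{v_m}2\Big),
\]
where
\[
\Lambda_M^0(X)=\Big(1+\frac\tau2\Big)^{-1/2}\exp\Big(\frac{X_1^2}{2+\tau}+\sum_{m=2}^M\Big(X_m-\frac{\tau^m}{4m}\Big)\Big).
\]
Write $\E_0$ for expectation under the centered limit law. Then
\[
\E_0\Lambda_M^2=\Big(1-\frac{\tau^2}4\Big)^{-1/2}\exp\Big(\sum_{m=2}^M\frac{\tau^m}{2m}+\sum_{m\le M}v_m\Big),
\]
which increases to $\mathcal V$. Let $\tilde L_\zeta=\min\{\Lambda_M(X,U(\zeta)),T\}$, a bounded continuous function of the statistics. Expanding the square and using \eqref{eq:second} and Lemmas~\ref{lem:quasi} and \ref{lem:clt}, we get
\[
\limsup_n\E(L'_\zeta-\tilde L_\zeta)^2\le\mathcal V-\E_0\Lambda_M^2+\E_0(\Lambda_M-T)_+^2 .
\]
Consequently,
\begin{align}\label{eq:L1}
\lim_{M\to\infty}\limsup_{T\to\infty}\limsup_{n\to\infty}\E|L_\zeta-\tilde L_\zeta|=0,\qquad\limsup_n\E\tilde L_\zeta^2\le\mathcal V.
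\end{align}

\paragraph{Step 3. Replacing one row.}
A \emph{Gaussian row} $y^G$ is a spiked Wigner observation with signal-to-noise ratio $s/n$. Let $\mathcal O$ consist of $A$ and any collection of true and Gaussian rows. Let $y$ and $y^G$ be fresh rows. We claim that, uniformly in the collection,
\begin{align}\label{eq:swap}
I(\zeta;y\mid\mathcal O)-I(\zeta;y^G\mid\mathcal O)\to0,\qquad\mmse(\mathcal O,y)-\mmse(\mathcal O,y^G)\to0.
\end{align}
Let $\langle\cdot\rangle$ denote the average over independent samples $\zeta,\zeta',\dots$ from the posterior given $\mathcal O$. With $\eta(x)=x\log x$,
\begin{align}\label{eq:functionals}
I(\zeta;y\mid\mathcal O)=\E\,\E_Q\big[\langle\eta(L_\zeta)\rangle-\eta(\langle L_\zeta\rangle)\big],\qquad
1-\mmse(\mathcal O,y)=\E\,\E_Q\frac{\|\langle L_\zeta\,\zeta\zeta^\top\rangle\|_F^2}{d^2\,\langle L_\zeta\rangle}.
\end{align}

The posterior depends on $A$, but a \emph{single} posterior sample is uniform and independent of $A$. Hence $\E\,\E_Q\langle|L_\zeta-\tilde L_\zeta|\rangle=\E|L_\zeta-\tilde L_\zeta|$, and the uniform integrability from Step 1 holds under this joint law. By Jensen's inequality, it also holds for $\eta(\langle L_\zeta\rangle)$. By \eqref{eq:L1}, replacing $L$ with $\tilde L$ therefore changes the first expression in \eqref{eq:functionals} by an arbitrarily small amount. The second expression changes by at most $3\E|L_\zeta-\tilde L_\zeta|$, because $\|B\|_F^2/x$ has partial derivatives bounded by $2$ and $1$ on the cone $\|B\|_F\le x$.

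The same reduction applies to the Gaussian row. Its log-likelihood ratio against pure noise is a Gaussian process in $\zeta$, with mean $-v/2+o(1)$ and covariance $v\langle\zeta,\zeta'\rangle^2/d^2+o(1)$. Write its centered part as a sum of independent processes $U_m(\zeta)$ with variances proportional to $v_m$. Append an independent observation $X$ with likelihood ratio $\Lambda^0_M(X)$, which carries no information about $\zeta$. The resulting likelihood ratio is bounded in $L^2$, uniformly in $M$. It satisfies \eqref{eq:L1}, with $\tilde L_\zeta$ evaluated at these Gaussian variables.

It remains to compare the two versions of \eqref{eq:functionals} built from $\tilde L\in[0,T]$. Replacing the denominator $x$ by $x+\delta$ costs at most $\delta$. Approximate $\eta(x)$ and $1/(x+\delta)$ uniformly on $[0,T]$ by polynomials. Both expressions become finite sums of posterior averages of
\[
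(\text{a bounded function of }\zeta^1,\dots,\zeta^r)\times\E_Q\big[\tilde L_{\zeta^1}\cdots\tilde L_{\zeta^r}\big].
\]
On the event of Lemma~\ref{lem:quasi}, the last expectation differs from its Gaussian version by $o(1)$, uniformly over \emph{all} tuples of sign vectors. To check uniformity, pass to a subsequence on which the overlaps converge, and use Lemma~\ref{lem:clt}(a) with the method of moments. Thus the joint dependence of the posterior samples on $A$ does not matter, and \eqref{eq:swap} follows.

\paragraph{Step 4. Conclusion.}
Let $I_i=I(\zeta;y_1,\dots,y_i\mid A)$, allowing $i>n$ at the same $\eps$. Replace the rows one at a time using \eqref{eq:swap}. A collection of $i$ Gaussian rows is equivalent to one spiked Wigner observation with ratio $is/n$. By Theorem~\ref{thm:DAM},
\begin{align}\label{eq:MI}
I_{\lfloor tn\rfloor}/d\to\Psi(ts)\qquad\text{for every }t>0.
\end{align}

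Suppose $s>0$. The increments $\Delta_i=I_{i+1}-I_i$ are non-increasing, because the rows are conditionally independent and identically distributed. Since $\Psi$ is differentiable, \eqref{eq:MI} implies that $\Delta_{n-1}$ and $\Delta_n$ both converge to $s\Psi'(s)/\phi=\frac v2(1-q(s)^2)$.

Let $\mathcal O_i=(A,y_1,\dots,y_i)$. In a Gaussian channel, the derivative of the mutual information in the signal-to-noise ratio is half the mean square error \cite{GSV}, and that error is non-increasing. Therefore
\[
\tfrac v2\,\mmse(\mathcal O_i,y^G)-o(1)\le I(\zeta;y^G\mid\mathcal O_i)\le\tfrac v2\,\mmse(\mathcal O_i)+o(1).
\]
With \eqref{eq:swap}, this gives $\Delta_n-o(1)\le\frac v2\mmse(\mathcal O_n)\le\Delta_{n-1}+o(1)$, which proves (b).

If $s=0$, let $\zeta'$ be a posterior sample. The entropy inequality, applied against independent uniform signs, gives $\E\langle\zeta,\zeta'\rangle^2/(4d)\le I_n+\log\sqrt2=o(d)$. Since $1-\mmse(\mathcal O_n)=\E\langle\zeta,\zeta'\rangle^2/d^2$, this proves (a). \qed

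\subsection{Proof of Theorem~\ref{thm:spectral}}\label{sec:proof-spectral}

Let $S(y)=J^{-1}\sum_{m\le M}S^{(m)}(y)$ and $\chi=\psi\sum_{m=0}^{M-1}\tau^m$. Expectations are under $P_\zeta$.

For a vector $\sigma$ of independent random signs, $1_{j\ne l}=1-\E\sigma_j\sigma_l$. Use an independent $\sigma$ for each pair of positions in \eqref{eq:paths}. This writes $S$ as a bounded combination of averages of products of $K$ and diagonal matrices. Hence
\[
\|S(y)\|\le C\max_j\big(1+|h_1(y(j))|/\sqrt J+|h_2(y(j))|\big)^{M+1},
\]
and $\E\|S\|^r\le C_rd$ for every $r$. For any fixed $\delta>0$, we may therefore replace $S$ by $S\,1_{\|S\|\le d^\delta}$. With high probability this changes no summand, and it changes the first two moments by less than any power of $1/d$.

\paragraph{Part (a).} We first show that
\begin{align}\label{eq:three}
\Big\|\E S-J\chi\frac{\zeta\zeta^\top}d\Big\|=o(d^{-1/2}),\qquad\sup_{\|B\|_F=1}\E(\operatorname{Tr}BS)^2\le\frac{\log^Cd}d,\qquad\|\E S^2-\chi I\|\to0.
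\end{align}

For a unit vector $x$, the variable $\sqrt d\,x^\top Sx$ is a bounded combination of path statistics with weights $\sqrt d\,x$ at both ends. These weights have mean square one, so both rules apply, and only powers $r\le3$ occur. As in Lemma~\ref{lem:clt}(b), the only surviving diagram has $H$ equal to the path. This gives the first estimate.

Likewise, $\sqrt d\operatorname{Tr}BS$ is a bounded combination of path statistics with weight $dB_{j_mj_0}$. By the Cauchy--Schwarz inequality, the product of two such weights has bounded average in every merging pattern. Rule 1 gives the second estimate.

Finally, $x^\top\E S^2x$ is a sum of diagrams formed by two paths. The paths start at a shared vertex and carry the weight $\sqrt d\,x$ at their last vertices. Rule 1 removes the non-tight diagrams.

If the two paths of a tight diagram differ, follow them from the start to the last vertex $v$ of their common initial segment. An edge that leaves $v$ along one path belongs neither to the other path nor to $H$. If the last vertices of the paths are distinct, Rule 2 with $r=1$ shows that the diagram is $o(1)$. If they coincide, both paths continue beyond $v$, and at least one of the two outgoing edges avoids the common last vertex. Rule 2 applies to that edge.

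Identical paths of length $m$ contribute $\psi^m\gamma_2^{m-1}+o(1)$, by the row sum requirement in Condition~\ref{cond:quasi}. This proves \eqref{eq:three}.

It follows that
\[
\frac1{\sqrt{n\chi}}\sum_iS(y_i)=\sqrt{s_M}\,\frac{\zeta\zeta^\top}d+N+o(1)
\]
in operator norm. Here $N=\sum_iN_i$ is a sum of independent, identically distributed centered matrices, with
\[
\|N_i\|\le d^{-0.4},\qquad\|\operatorname{Cov}(N)\|\le d^{-0.9},\qquad\E N^2=I+o(1).
\]
Theorem~\ref{thm:free} gives $\|N\|\le2+o_{\mathbb P}(1)$. Since $\E N^2=I+o(1)$, each matrix-valued moment of $N_{\rm free}$ is the corresponding semicircle moment times $I$, up to $o(1)$. So, for $x=\zeta/\sqrt d$ and non-real $z$ of large modulus, $\E\,x^\top(z-N)^{-1}x$ converges to the Stieltjes transform of the semicircle law.

Expand the resolvent to second order around $N-N_i$. The Efron--Stein inequality then bounds the variance of $x^\top(z-N)^{-1}x$ by $C_z(\|\operatorname{Cov}(N)\|+d^{-0.8}\|\E N^2\|)\to0$. Thus the spectral measure of $N$ at $x$ converges in probability to the semicircle law.

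We finish with the usual rank-one argument \cite{BGN}. Put $G_x(t)=x^\top(t-N)^{-1}x$. An eigenvalue $t>\|N\|$ of $N+\sqrt{s_M}\,xx^\top$ solves $G_x(t)=1/\sqrt{s_M}$, and its eigenvector has squared overlap $-1/(s_MG_x'(t))$ with $x$. For $s_M>1$, the solution tends to $\sqrt{s_M}+1/\sqrt{s_M}$ and the overlap to $1-1/s_M$. By interlacing, the other eigenvalues are at most $2+o_{\mathbb P}(1)$. The $o(1)$ perturbation therefore does not affect the limit.

\paragraph{Part (b).} Take $M=1$. Formula \eqref{eq:mehler} with two vertices gives
\[
\E S_{jl}=J\zeta_j\zeta_lK_{jl}^2+b_nK_{jl}^3+O(K_{jl}^4)
\]
for a bounded number $b_n$. Since $J\ge n^{-1/2+c}$, Condition~\ref{cond:quasi} yields $\|\E S-J\psi\zeta\zeta^\top/d\|=o(J)$. By the matrix Bernstein inequality, $\|\sum_i(S(y_i)-\E S)\|\le n^{1/2+2\delta}$ with high probability. This is $o(nJ)$ for small $\delta$, and the Davis--Kahan theorem completes the proof. \qed

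\subsection{Proof of Theorem~\ref{thm:strong}}\label{sec:proof-strong}

Split the columns into $N$ blocks of nearly equal size, with $N$ so large that $\psi'=(1-2/N)\psi$ satisfies $\psi'\gamma_2>1$. Let $\mathcal J$ be the union of the first block and one other block. It suffices to estimate $\zeta_{\mathcal J}/\sqrt{|\mathcal J|}$, up to sign, with error $C/\lambda$. For large $\lambda$, the $N-1$ estimates can then be aligned on the first block and joined. For small $\lambda$, the claim is empty. Constants below do not depend on $\lambda$. Let $z_i$ be the rows of $Z$, and put $\bar z_i=z_i/|z_i|$.

\paragraph{Step 1. Estimating the noise.}
Choose a finite partition $\mathcal P$ of the range of $f$ such that $\gamma'=\E(\E[g^2-1\mid\mathcal P])^2$ satisfies $\psi'\gamma'>1$. Choose $c_0$ with $1/(\psi'\gamma')<c_0<1/\sqrt{\psi'\gamma'}$. Define $\vartheta$ by $\vartheta(f(g))=c_0\,\E[g^2-1\mid\mathcal P]$. Then $\vartheta\circ f$ satisfies the assumptions of Theorem~\ref{thm:PR} with ratio $\psi'$. Let $\hat z_i$ be the top unit eigenvector of
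\[
\sum_{j\notin\mathcal J}\frac{\vartheta(y_i(j))}{1+\vartheta(y_i(j))}\,a_ja_j^\top .
\]

To apply that theorem, condition on $z_i$ and $\zeta$, and take $\bar z_i$ as the first coordinate vector. Write $a_j=(t_j,\sqrt{1-t_j^2}\,b'_j/|b'_j|)$, where the $b'_j\sim N(0,I_{p-1})$ are independent of the $t_j$. Put $b_j=(|z_i|t_j+\eps\zeta_j,\,b'_j)$. Then $y_i(j)=f(\langle b_j,\bar z_i\rangle)$, and the matrix with rows $a_j-b_j/\sqrt p$ has norm $o_{\mathbb P}(1)$.

By \eqref{eq:R}, the law of the first coordinates of the $b_j$ is at most a constant times $N(\eps\zeta,|z_i|^2I/p)$. The latter is contiguous to $N(0,I)$, because $\eps=O(d^{-1/2})$ and $|z_i|^2/p=1+O_{\mathbb P}(d^{-1/2})$. Theorem~\ref{thm:PR} and the Davis--Kahan theorem give a constant $\rho_0>0$ with $\mathbb P(|\langle\hat z_i,\bar z_i\rangle|\ge4\rho_0)\to1$. By exchangeability and Markov's inequality, $\sum_i|\langle\hat z_i,\bar z_i\rangle|\ge3\rho_0n$ with high probability.

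\paragraph{Step 2. Regularizing the estimates.}
With high probability, $\|\sum_i\bar z_i\bar z_i^\top\|\le C_0$. Let $\Pi$ project onto the eigenvectors of $\sum_i\hat z_i\hat z_i^\top$ with eigenvalue at most $C_1$. Then $I-\Pi$ has rank at most $n/C_1$. For large $C_1$,
\[
\sum_i|\langle(I-\Pi)\hat z_i,\bar z_i\rangle|\le\sqrt n\,\Big(\sum_i|(I-\Pi)\bar z_i|^2\Big)^{1/2}\le n\sqrt{C_0/C_1}\le\rho_0n.
\]
Let $e_i=\Pi\hat z_i+\omega_i$, where the $\omega_i$ are independent uniform unit vectors. Put $\rho_i=\langle e_i,\bar z_i\rangle$. With high probability, $\sum_i|\rho_i|\ge\rho_0n$ and $\|\sum_ie_ie_i^\top\|\le C$, and every pair $(z_i/\sqrt p,e_i)$ has a Gram matrix $G_i$ with spectrum in $[1/4,4]$. The projections $\Pi_i$ onto the spans of these pairs then satisfy $\sum_i\Pi_i\preceq C_2I$.

\paragraph{Step 3. Estimating the signs.}
Let $\operatorname{clip}_T$ denote truncation to $[-T,T]$, and define
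\[
V_{ij}=\vartheta(y_i(j))\,\operatorname{clip}_T(\sqrt p\,\langle a_j,e_i\rangle),\qquad i\le n,\ j\in\mathcal J.
\]
Condition on $\zeta$ and on all $z_i,e_i$. The vectors $a_j$, $j\in\mathcal J$, remain independent and uniform. The symmetry $a_j\mapsto-a_j$ gives $\E V_{ij}=m_i\zeta_j$, where
\[
m_i=\iint\vartheta(f(x))\,\operatorname{clip}_T(x')\,\varrho_{G_i}(x-\eps,x')\,dx\,dx'.
\]
This integral vanishes at $\eps=0$. By \eqref{eq:sphere}, $\partial_x\varrho_G-\partial_x\varphi_G\to0$ in $L^1$, uniformly over $G$ with spectrum in $[1/4,4]$. With $\varphi_{G_i}$ in place of $\varrho_{G_i}$ and no clipping, the derivative at $\eps=0$ is
\[
\rho_i\,\E[\vartheta(f(g))(g^2-1)]+o(1)=c_0\gamma'\rho_i+o(1).
\]
So for a large constant $T$ and all large $n$, we have $|m_i/\eps-c_0\gamma'\rho_i|\le c_0\gamma'\rho_0/2$ for every $i$. It follows that $|m|\ge c\,\eps\sqrt n=c\lambda$.

Each $V_{ij}$ is a bounded function of $\Pi_ia_j$. By Theorem~\ref{thm:BL} and Hoeffding's lemma, for every $x\in\R^n$,
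\[
\E\exp\sum_ix_i(V_{ij}-\E V_{ij})\le\prod_i\Big(\E e^{2C_2x_i(V_{ij}-\E V_{ij})}\Big)^{1/(2C_2)}\le e^{C|x|^2}.
\]
The columns are independent, so a net argument gives $\|V-m\zeta_{\mathcal J}^\top\|\le C\sqrt d$ with high probability. The rank-one term has norm at least $c\lambda\sqrt d$. By Wedin's theorem, the top right singular vector of $V$ is within $C/\lambda$ of $\pm\zeta_{\mathcal J}/\sqrt{|\mathcal J|}$. \qed

\subsection{Proof of Proposition~\ref{prop:decomp}}\label{sec:proof-decomp}

We have $\sqrt n\,Y=f_+(W)+\operatorname{diag}(u)f_-(W)\operatorname{diag}(\zeta)$. The function $f_-$ is odd and $C\eps$-Lipschitz. Fix $A$ with $\|A\|\le C$. For unit vectors $x,x'$, the variable $x^\top f_-(W)x'$ is a centered $C\eps$-Lipschitz function of $Z$. Gaussian concentration and a net argument give $\|f_-(W)\|\le C\eps\sqrt n$ with high probability. \qed

\section{Concentration Results Used in the Proofs}

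Let $N=\sum_iN_i$ be a sum of independent centered symmetric $d\times d$ matrices. Write $\operatorname{Cov}(N)$ for the covariance matrix of its entries. The free model $N_{\rm free}$ is the matrix-valued semicircular element with covariance map $B\mapsto\E[NBN]$, and $\mathsf E$ denotes its matrix-valued expectation. Its moments are sums, over non-crossing pairings, of products of nested applications of the covariance map. The next statement combines \cite[Theorems 1.4 and 2.8]{BBvH} with the resolvent universality theorem of \cite{BvH}.

\begin{theorem}\label{thm:free}
Suppose that $\|\E N^2\|=O(1)$, $\|\operatorname{Cov}(N)\|\le d^{-c}$, and $\|N_i\|\le d^{-c}$ almost surely. Then $\|N\|\le2\|\E N^2\|^{1/2}+o_{\mathbb P}(1)$. For every fixed non-real $z$,
\[
\big\|\E(z-N)^{-1}-\mathsf E(z-N_{\rm free})^{-1}\big\|\to0.
\]
\end{theorem}

The last result is the Brascamp--Lieb inequality on the sphere.

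\begin{theorem}[\cite{BCM}]\label{thm:BL}
Let $a$ be uniform on the unit sphere of $\R^p$, and let $\Pi_i$ be orthogonal projections with $\sum_i\Pi_i\preceq\beta I$. For non-negative measurable functions $F_i$,
\[
\E\prod_iF_i(\Pi_ia)\le\prod_i\big(\E F_i(\Pi_ia)^{2\beta}\big)^{1/(2\beta)}.
\]
\end{theorem}

\end{document}
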